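# How many false successive groups does a fused estimator detect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model with $n$ observations and $g$ ordered groups of variables, whose coefficients change $s$ times, at least $\Delta$ groups apart. The design is only assumed to be bounded and well conditioned. For the fused group least squares estimator with tuning parameter $\lambda$, the worst-case number of falsely detected changes is shown to have exact order
$$\min\Big\{g,\ \frac{g}{n\lambda^2}+\Big(\frac{gn\lambda^2s^2}{\Delta^2}\Big)^{1/3}\Big\}.$$
Its minimum over $\lambda$ is of order $\sqrt{sg/\Delta}$. For $g\log n=o(n)$, the fused quantile estimator obeys the same law, without moment conditions, up to $\lambda\asymp\sqrt{\Delta/(sg)}$. Beyond this value it can declare a fixed fraction of all successive groups different. For one change at an arbitrary position, the best guarantees are $\sqrt g$ for least squares and $\sqrt g+g^2/n$ for the quantile loss. The two methods therefore separate at $g=n^{2/3}$.

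## 1. Introduction

A fused penalty is used to decide which successive groups of explanatory variables have different coefficients. It is known to report more changes than there are. This paper asks how small the excess can be made by tuning, and whether the answer depends on the loss function.

The setting is that of Ciuperca, Maciak and Wahl (2019), where the number of groups may be proportional to the sample size. They state one upper bound on the number of false changes, common to the least squares (LS) and quantile losses, and give no lower bound. Section 4 shows that this bound does not hold as stated. Earlier, Ciuperca (2017) studied an adaptive fused quantile estimator with $g=O(n^c)$, $c<1$.

For the ordinary LASSO, eigenvalue conditions and suitable tuning make the selected model of the same order of size as the true one. See Bickel, Ritov and Tsybakov (2009) for LS and Belloni and Chernozhukov (2011) for quantiles. These results do not transfer to the fused penalty, because the design becomes ill conditioned when differences are taken as parameters.

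Most precise results on fused penalties concern the identity design. Rojas and Wahlberg (2014) explain the false changes on staircase signals, and Bleakley and Vert (2011) study the group version. Lin et al. (2016) prove error bounds and remove false changes by post-processing. Pointwise results are given by Zhang and Chatterjee (2022), Ghoshal and Chatterjee (2026), and Ghoshal, Goswami and Chatterjee (2027). We know of no matching bounds on the number of false changes for general designs.

Such bounds are obtained here for both losses and every $L_{q,1}$ fused penalty. They have two terms. The first comes from the noise and decreases with $\lambda$. The second *increases* with $\lambda$: correlations in the design can turn the shrinkage of a true change into a smooth bias on distant groups, and the noise cuts this bias into steps. For the quantile loss there is also a critical tuning level, above which the loss can no longer resist the shrinkage.

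The upper bounds rest on an inequality which bounds the number of detected changes by the width of any set containing the estimator. It develops the link between model size and Stein's formula found in Meyer and Woodroofe (2000), Li and Zhu (2008), Tibshirani and Taylor (2011), and Bellec and Zhang (2021). The version proved here is localized and needs no integrability of the estimator.

Section 2 gives the model and assumptions. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2. Model

Limits are taken as $n\to\infty$, and $\|\cdot\|$ is the Euclidean norm. The group size $p$ and the index $q\ge1$ are fixed. Positive constants $c,C$ may depend on $p$, $q$, the error law, the quantile level and the constants in (A1), (A2).

Consider
$$Y_i=\mathbb X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\beta^0=(\beta^0_1,\dots,\beta_g^0)\in(\mathbb R^p)^g$, $gp\le n$, and the $\mathbb X_i$ are deterministic. Put $(D\beta)_j=\beta_j-\beta_{j-1}$ and $\mathrm{TV}(\beta)=\sum_{j=2}^g\|(D\beta)_j\|_q$. For $\lambda=\lambda_n>0$, the fused group estimator is
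$$\widehat\beta\in\operatorname*{arg\,min}_\beta\Big\{\sum_{i=1}^n\rho(Y_i-\mathbb X_i^\top\beta)+n\lambda\,\mathrm{TV}(\beta)\Big\},$$
with $\rho(u)=u^2$ or $\rho(u)=u(\tau-\mathbb 1_{u<0})$. If there are several minimizers, we take the lexicographically smallest. Let
$$\mathcal B^0=\{j:(D\beta^0)_j\ne0\},\qquad \widehat{\mathcal B}=\{j:(D\widehat\beta)_j\ne0\},\qquad N(\lambda)=|\widehat{\mathcal B}\setminus\mathcal B^0|.$$

**Assumptions**

**(A1)** $\max_i\|\mathbb X_i\|_\infty\le C_0$.

**(A2)** The eigenvalues of $n^{-1}\sum_i\mathbb X_i\mathbb X_i^\top$ lie in a fixed interval $[m_0,M_0]\subset(0,\infty)$.

**(S)** $s=|\mathcal B^0|\ge1$, every maximal run of equal $\beta_j^0$ has length at least $\Delta\in\mathbb N$, and $s\Delta\log^2(e\Delta)=o(g)$.

**(E)** The errors are i.i.d., with distribution function $F$ and a positive, locally absolutely continuous density $f$. For the score $\varphi=-f'/f$, the variable $\varphi(\varepsilon_1)$ is sub-Gaussian.

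Assumptions (A1) and (A2) are those of Ciuperca, Maciak and Wahl (2019). They take $s$ bounded and impose no spacing, which corresponds to $\Delta=1$. Assumption (E) covers the normal, Laplace, logistic and Student laws, including the Cauchy law.

The results are expressed through
$$N_*=\Big(\frac{sg}{\Delta}\Big)^{1/2},\qquad \lambda_*=n^{-1/2}\Big(\frac{g\Delta}{s}\Big)^{1/4},$$
$$\Phi(\lambda)=\frac g{n\lambda^2}+\Big(\frac{gn\lambda^2s^2}{\Delta^2}\Big)^{1/3}=N_*\Big\{\Big(\frac{\lambda_*}{\lambda}\Big)^2+\Big(\frac\lambda{\lambda_*}\Big)^{2/3}\Big\}.$$
Under (S), we have $s=o(N_*)$, $N_*=o(g)$ and $\lambda_*\to0$.

## 3. Estimation methods

The first result applies to both losses.

**Lemma 3.1.** *Under (A2) and (E), for every nonempty deterministic compact set $\mathcal K\subset\mathbb R^{gp}$,*
$$\mathbb E\big[(|\widehat{\mathcal B}|+p)\,\mathbb 1_{\widehat\beta\in\mathcal K}\big]\le\mathbb E\sup_{\beta\in\mathcal K}\sum_{i=1}^n\varphi(\varepsilon_i)\,\mathbb X_i^\top\beta .$$

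In the lower bounds, the error law and the sequences $g,s,\Delta$ are arbitrary, subject to the assumptions. An *admissible model* is a sequence of designs and parameters satisfying (A1), (A2) and (S), with constants depending only on $p,q,\tau,f$. The models constructed do not depend on $\lambda$. Throughout, $\lambda_0>0$ is a sufficiently small constant.

### 3.1. Quantile loss function

In this subsection, (E) holds and $F(0)=\tau\in(0,1)$.

**Theorem 3.2.** *Assume (A1), (A2), (S) and $g\log n=o(n)$. There is $c_0\in(0,1)$ such that, if $\lambda_n\le c_0/N_*$, then*
$$|\widehat{\mathcal B}|=O_{\mathbb P}\big(\min\{g,\Phi(\lambda_n)\}\big).$$

This order is attained. The next two theorems hold for all $g\le n/p$.

**Theorem 3.3.** *There is an admissible model with $\|\beta^0\|_\infty\le1$ such that, for every sequence $\lambda_n\le3/N_*$,*
$$\min\{g,\Phi(\lambda_n)\}=O_{\mathbb P}\big(N(\lambda_n)\big).$$

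The restriction on $\lambda_n$ in Theorem 3.2 is also sharp, up to its constant.

**Theorem 3.4.** *There is an admissible model such that, with probability tending to one,*
$$N(\lambda)\ge g/2-1\qquad\text{for all }\lambda\in[3/N_*,\lambda_0].$$
*If $N_*\ge n/g$, then in the same model, with probability tending to one,*
$$\inf_{0<\lambda\le\lambda_0}N(\lambda)\ge c\min\{g,\ gN_*^2/n\}.$$

Taking $\lambda_n=\min(\lambda_*,c_0/N_*)$ in Theorem 3.2 and comparing with the two lower bounds gives the following.

**Corollary 3.5.** *Let $C_0,M_0,1/m_0$ be sufficiently large. Suppose that $g\log n=o(n)$ or $N_*^2\ge cn$. The smallest order in probability of $N(\lambda_n)$ that a sequence $\lambda_n\le\lambda_0$ can guarantee under (A1), (A2) and (S) is*
$$\min\Big\{g,\ \sqrt{\frac{sg}\Delta}+\frac{sg^2}{n\Delta}\Big\}.$$

**Remark 3.6.** The model in Theorem 3.4 has large jumps. Its design is also harmful for jumps of any size: when $p=s=1$, $n$ is large and $\lambda\ge3/N_*$, the true change is never selected, whatever the responses are.

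### 3.2. Least squares loss function

In this subsection, (E) holds, $\mathbb E\varepsilon_1=0$ and $\mathbb E\varepsilon_1^6<\infty$.

**Theorem 3.7.** *Under (A1), (A2) and (S), for every sequence $\lambda_n>0$,*
$$|\widehat{\mathcal B}|=O_{\mathbb P}\big(\min\{g,\Phi(\lambda_n)\}\big).$$

**Theorem 3.8.** *There is an admissible model with $\|\beta^0\|_\infty\le1$ such that, for every sequence $\lambda_n\le\lambda_0$,*
$$\min\{g,\Phi(\lambda_n)\}=O_{\mathbb P}\big(N(\lambda_n)\big).$$
*In the same model, $N_*=O_{\mathbb P}\big(\inf_{0<\lambda\le\lambda_0}N(\lambda)\big)$.*

Thus $\lambda_*$ guarantees $O_{\mathbb P}(\sqrt{sg/\Delta})$ false changes. No choice in $(0,\lambda_0]$ improves this order, even one using the data and $\beta^0$. For bounded $s$, $\lambda_*$ corresponds to the tuning used by Lin et al. (2016) for estimation with the identity design.

## 4. Examples and comparison

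**Finitely many changes at arbitrary positions.** For bounded $s$ and $\Delta=1$, the best guaranteed orders are as follows.

| Number of groups | Least squares | Quantile |
|---|---|---|
| $g\le n^{2/3}$ | $\sqrt g$ | $\sqrt g$ |
| $n^{2/3}\le g=o(n/\log n)$ | $\sqrt g$ | $g^2/n$ |
| $g\asymp n$ | $\sqrt g$ | $g$ |

**Evenly spaced changes.** The proofs of the upper bounds use only $s\Delta\log^2(e\Delta)\le g$. If all runs have length of order $g/s\to\infty$, one may therefore take $\Delta\asymp g/(s\log^2(g/s))$. The suitably tuned LS estimator then detects $O_{\mathbb P}(s\log(g/s))$ changes, for every design satisfying (A1) and (A2).

**The earlier bound.** Theorems 3.4 and 3.12 in the arXiv version of Ciuperca, Maciak and Wahl (2019) assert that $N(\lambda_n)\le C\max(b_n/\lambda_n,1/b_n)$ with probability tending to one. Here $b_n\to0$, $\sqrt n\,b_n\to\infty$ and $\lambda_n=o(b_n)$.

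For their example $\lambda_n=n^{-1}(\log n)^{5/2}$, $b_n=(n^{-1}\log n)^{1/2}$, this bound is $o(\sqrt n)$. Lemma 5.3 below applies to nondegenerate errors satisfying their assumptions, and gives $N(\lambda_n)\ge cn$ when $g=\lfloor n/p\rfloor$. Their argument treats each false difference as having size of order $b_n$, whereas these differences can be much smaller. Their Table 1 is consistent with a linear order: for $g=n=200$ and normal errors, it reports 152 (LS) and 115 (quantile) detected changes per true change in the two-group model.

**Cases not settled.** For the quantile loss, we give no nontrivial upper bound when $g\gtrsim n/\log n$. Nor do we determine the order above the critical tuning level when $\beta^0$ is required to be bounded. The adaptive estimators are not studied.

## 5. Proofs

Let $A$ be the matrix with rows $n^{-1/2}\mathbb X_i^\top$. Put
$$\theta=\sqrt n\,\beta,\quad h=\theta-\theta^0,\quad\mu=\sqrt n\,\lambda,\quad\sigma=s/\Delta,\quad x=\lambda/\lambda_* .$$
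Then $\widehat h$ minimizes
$$J(h)=\sum_i\{\rho(\varepsilon_i-(Ah)_i)-\rho(\varepsilon_i)\}+\mu\{\mathrm{TV}(\theta^0+h)-\mathrm{TV}(\theta^0)\}.$$
The first sum has expectation $R(h)=\sum_i\bar\rho((Ah)_i)$, where $\bar\rho(u)=u^2$ or $\bar\rho(u)=\int_0^u(F-\tau)$. Let $h^*$ be the unique minimizer of $\bar J=\mathbb EJ$.

Write $\Psi=g/\mu^2+\sigma\mu^2=N_*(x^{-2}+x^2)$. Since $\Phi=N_*(x^{-2}+x^{2/3})$,
$$\min(\Phi,\Psi)\ge N_*,\qquad \sqrt{g/\Phi}\;\Psi/\mu\le C\Phi,\qquad \Psi\le\Phi\ \text{ if }x\le1.\tag{1}$$

For a standard normal vector $\gamma\in\mathbb R^n$, let $w(\mathcal K)=\mathbb E\sup_{h\in\mathcal K}\langle\gamma,Ah\rangle$. This width is translation invariant. We use two standard facts.

First, for i.i.d. centered sub-Gaussian $\zeta_i$, Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) gives
$$\mathbb E\sup_{h\in\mathcal K}\langle\zeta,Ah\rangle\le Cw(\mathcal K).\tag{2}$$
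Second, for the quantile loss, $Z=J-\bar J$ and $h_0\in\mathcal K$, symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) give
$$\mathbb E\sup_{h\in\mathcal K}\{Z(h_0)-Z(h)\}\le Cw(\mathcal K).\tag{3}$$

**Proof of Lemma 3.1.** We work in the variable $h$, which is harmless because $\mathbb E\varphi(\varepsilon_1)=0$. Let $\widetilde h$ be the lexicographically smallest minimizer of $J$ over $\mathcal K$, and let $\widetilde u=A\widetilde h$. This is a bounded Borel function of $\varepsilon$, and $\widetilde h=\widehat h$ whenever $\widehat h\in\mathcal K$.

We claim that $\widetilde u_i$ is nondecreasing in $\varepsilon_i$. Suppose that values $y<y'$ of $\varepsilon_i$ gave values $u>u'$ of $\widetilde u_i$. By convexity,
$$\rho(y-u')+\rho(y'-u)\le\rho(y-u)+\rho(y'-u').$$
Each of the two minimizers would then solve both problems. The tie-breaking rule would make them equal, a contradiction.

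Since $f'$ is integrable and $f$ vanishes at infinity, integration by parts in $\varepsilon_i$ gives
$$\int\varphi\,\widetilde u_i f=\int f\,d\widetilde u_i\ge\int f\,\partial_i\widetilde u_i,$$
where $\partial_i\widetilde u_i\ge0$ is the almost everywhere derivative. Hence
$$\mathbb E\sum_i\partial_i\widetilde u_i\le\mathbb E\sup_{h\in\mathcal K}\sum_i\varphi(\varepsilon_i)(Ah)_i .$$

It remains to show that $\sum_i\partial_i\widetilde u_i\ge|\widehat{\mathcal B}|+p$ almost everywhere on $\{\widehat h\in\mathcal K\}$. The space
$$\mathcal T=\{v:(Dv)_j\in\mathbb R\,(D\widehat\theta)_j\text{ for all }j\}$$
has dimension $|\widehat{\mathcal B}|+p$. For small $v\in\mathcal T$, the function $\mathrm{TV}(\widehat\theta+v)$ is affine in $v$, and $\partial\mathrm{TV}(\widehat\theta+v)=\partial\mathrm{TV}(\widehat\theta)$.

*Quantile loss.* At least $\dim\mathcal T$ residuals vanish. Otherwise some nonzero $v\in\mathcal T$ would leave all zero residuals unchanged. Then $J(\widehat h+tv)$ would be affine, hence constant, near $t=0$, contradicting lexicographic minimality. The claim follows because $\partial_i\widetilde u_i=1$ almost everywhere on $\{\widetilde u_i=\varepsilon_i\}$.

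*LS loss.* The map $\varepsilon\mapsto\widehat u=A\widehat h$ is a proximal map, so it is Lipschitz and monotone. The optimality condition $2A^\top(\varepsilon-\widehat u)\in\mu\,\partial\mathrm{TV}(\widehat\theta)$ shows that $\widehat u(\varepsilon+Av)=\widehat u(\varepsilon)+Av$ for small $v\in\mathcal T$. Where the Jacobian exists, it is thus the identity on $A\mathcal T$ and has a nonnegative quadratic form. Its trace is at least $\dim\mathcal T$. Finally, $\partial_i\widetilde u_i=\partial_i\widehat u_i$ almost everywhere on the set where the two functions agree. ∎

The next lemma combines weights in the manner of Dalalyan, Hebiri and Lederer (2017) and Ortelli and van de Geer (2021) with wavelet soft thresholding (Donoho and Johnstone, 1998). Put
$$L=\log(e\Delta),\qquad d_j=\operatorname{dist}(j,\mathcal B^0),$$
$$\omega_j=\min\Big\{1,\sqrt{\frac{d_j}{\Delta L}}+\frac{2d_j}\Delta\Big\},\qquad V(h)=\sum_{j=2}^g\omega_j\|(Dh)_j\|_q .$$

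**Lemma 5.1.** *Under (A2) and (S),*
$$\mathrm{TV}(\theta^0+h)-\mathrm{TV}(\theta^0)\ge V(h)-C\sqrt\sigma\,\|h\|.\tag{4}$$
*For every $k\ge N_*$ there is an odd, 1-Lipschitz map $S_k$ of $\mathbb R^{gp}$ such that*
$$|\langle y-S_k(y),h\rangle|\le C\sqrt{g/k}\,V(h)\quad\text{for all }y,h,\tag{5}$$
*and $\mathbb E\|S_k(A^\top\zeta)\|^2\le Ck$ whenever the $\zeta_i$ are i.i.d., centered, with bounded sixth moment.*

**Proof.** For $l\in\mathcal B^0$, choose a subgradient $z^{(l)}$ of $\|\cdot\|_q$ at $(D\theta^0)_l$. Set $z_j=(1-\omega_j)z^{(l)}$, where $l$ is a change nearest to $j$. For every $j$,
$$\|(D\theta^0+Dh)_j\|_q-\|(D\theta^0)_j\|_q\ge\omega_j\|(Dh)_j\|_q+\langle z_j,(Dh)_j\rangle .$$
Since $z_j=0$ when $d_j\ge\Delta/2$, the vector $z$ consists of $s$ disjoint bumps, and
$$\|D^\top z\|^2\le Cs\sum_{d=1}^\Delta\Big(\frac1{d\Delta L}+\frac1{\Delta^2}\Big)\le C\sigma .$$
This proves (4).

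Cut $\{1,\dots,g\}$ between $j-1$ and $j$ whenever $d_j\in\{0,1,2,4,8,\dots\}$ and $d_j\le\Delta$. This produces at most $CsL$ intervals $I$. Let $\omega_I$ be the smallest weight of a difference inside $I$, with $\omega_I=1$ for a singleton.

Inside $I$, either all $d_j$ exceed $\Delta/2$, or all lie in some $(2^l,2^{l+1})$ with $2^{l+1}\le\Delta$. In the first case $\omega_I=1$. In the second, $|I|\le2^{l+1}$ and $\omega_I^2\ge2^l/(\Delta L)$. Therefore
$$\sum_I|I|/\omega_I^2\le g+Cs\Delta L^2\le Cg .$$
Put $k_I=1+k|I|/(g\omega_I^2)$. As $sL\le N_*\le k$, we have $\sum_Ik_I\le Ck$.

On each $I$, and in each of the $p$ coordinates, take the orthonormal Haar basis obtained by repeated bisection. At depth $l\ge0$ it has at most $2^l$ vectors. They have sum zero and disjoint supports of length at most $2|I|2^{-l}$. Let $S_k$ soft-threshold their coefficients at level $(2^l/k_I)^{1/3}$ when $2^l\ge k_I$, and leave the other $O(k_I)$ coefficients unchanged.

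The inner product of a Haar vector with $h$ is at most the square root of its support length times the variation of $h$ on that support. So $I$ contributes to the left side of (5) at most
$$C\sum_{2^l\ge k_I}(2^l/k_I)^{1/3}(|I|2^{-l})^{1/2}\,\mathrm{TV}(h|_I)\le C\sqrt{g/k}\;\omega_I\,\mathrm{TV}(h|_I).$$
Summing over $I$ gives (5).

By (A2) and Rosenthal's inequality, every Haar coefficient of $A^\top\zeta$ has bounded sixth moment. Since $(|y|-t)_+^2\le y^6/t^4$, the interval $I$ contributes to $\mathbb E\|S_k(A^\top\zeta)\|^2$ at most
$$Ck_I+C\sum_{2^l\ge k_I}2^l(k_I/2^l)^{4/3}\le Ck_I.\qquad∎$$

In particular, for $k\ge N_*$,
$$w\{h:\|h\|\le r,\ V(h)\le v\}\le C\big(r\sqrt k+v\sqrt{g/k}\big).\tag{6}$$

For large $\lambda$, the estimator must be localized around $h^*$ rather than around zero, since its fluctuations can be much smaller than its bias.

**Lemma 5.2.** *Under the assumptions of Theorem 3.2 or Theorem 3.7, for every $\delta>0$ and all large $n$, there is a deterministic compact set $\mathcal K$ with*
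$$\mathbb P(\widehat h\in\mathcal K)\ge1-\delta,\qquad w(\mathcal K)\le C_\delta\Phi .$$
*If $x\ge1$, then also $\|h-h^*\|\le C_\delta\sqrt\Phi$ on $\mathcal K$.*

*Moreover, $\|h^*\|\le C\sqrt\sigma\mu$, and for the quantile loss $\|Ah^*\|_\infty\le C$. These last two bounds do not need $g\log n=o(n)$.*

**Proof.** *Quantile loss.* We have $\bar\rho(u)\ge c\min(u^2,|u|)$. Hence $Ah=u'+u''$ with $\|u'\|^2+\|u''\|_1\le CR(h)$. The matrix $A^+=(A^\top A)^{-1}A^\top$ has bounded norm, and by (A1) its columns $A_i^+$ have norm at most $C\sqrt{g/n}$. From $h=A^+u'+A^+u''$ we obtain
$$\|h\|\le C\big(\sqrt{R(h)}+\sqrt{g/n}\,R(h)\big).\tag{7}$$
Also $\|Ah\|_\infty\le C\sqrt{g/n}\,\|h\|$, by (A1).

Each $\langle S_k(A^\top\gamma),A_i^+\rangle$ is an odd, $C\sqrt{g/n}$-Lipschitz function of $\gamma$. By Gaussian concentration, the expected maximum of their absolute values is at most $C\sqrt{g\log n/n}$. Together with (5), this gives
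$$w\{R\le r^2,\ V\le v\}\le C\big(r\sqrt k+v\sqrt{g/k}+r^2\sqrt{g\log n/n}\big).\tag{8}$$

Let $W=R+\mu V$, a convex coercive function. Note that $\mu\sqrt{\sigma g/n}=\lambda N_*\le c_0$. For $c_0$ small, (4) and (7) give
$$\bar J(h)\ge W(h)/2-C\sigma\mu^2.\tag{9}$$
Thus $W(h^*)\le C\sigma\mu^2$, and the bounds on $h^*$ follow from (7).

Set $\mathcal K_0=\{W\le C_1\Psi\}$. Taking $k=\sqrt{C_1}\,\Psi$ in (8),
$$w(\mathcal K_0)\le CC_1\Psi\big(C_1^{-1/4}+o(1)\big).$$
Choose $C_1=C_1(\delta)$ large. By (3), (9) and Markov's inequality, $J>0=J(0)$ on $\{W=C_1\Psi\}$ with probability at least $1-\delta/2$. Convexity then gives $\widehat h\in\mathcal K_0$. If $x<1$, take $\mathcal K=\mathcal K_0$ and use (1).

If $x\ge1$, then $\Psi\le2\sigma\mu^2\le2n/g$. By (7), $\|Ah\|_\infty\le C_\delta$ on $\mathcal K_0$. This set contains $h^*$, and $f$ is continuous and positive, so
$$\bar J(h)-\bar J(h^*)\ge c_\delta\|h-h^*\|^2\quad\text{on }\mathcal K_0 .$$
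Let $\mathcal K=\mathcal K_0\cap\{\|h-h^*\|\le C_2\sqrt\Phi\}$. By (1) and (6) with $k=\Phi$, we have $w(\mathcal K)\le C_\delta(1+C_2)\Phi$.

For $C_2$ large, (3) shows that, with probability at least $1-\delta/2$, $J(h)>J(h^*)$ for all $h\in\mathcal K_0$ at distance $C_2\sqrt\Phi$ from $h^*$. On the intersection of the two events, convexity gives $\widehat h\in\mathcal K$.

*LS loss.* Let $\xi=A^\top\varepsilon$. If $k\ge\max(N_*,Cg/\mu^2)$ with $C$ large, then $J(\widehat h)\le0$, (4) and (5) imply
$$\|\widehat h\|^2+\mu V(\widehat h)\le C\big(\|S_k(\xi)\|^2+\sigma\mu^2\big).\tag{10}$$
Similarly, $\|h^*\|^2+\mu V(h^*)\le C\sigma\mu^2$.

For $v=\widehat h-h^*$, monotonicity of $\partial\mathrm{TV}$ gives $\|Av\|^2\le\langle\xi,v\rangle$. Hence, for every $k\ge N_*$,
$$\|v\|^2\le C\big(\|S_k(\xi)\|^2+\sqrt{g/k}\,V(v)\big).\tag{11}$$
Use (10) with $k=C\Psi$ and (11) with $k=\Phi$. By (1), with probability at least $1-\delta$,
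$$V(v)\le C_\delta\Psi/\mu,\qquad\|v\|\le C_\delta\sqrt\Phi .$$
These two inequalities define $\mathcal K$, and (6) bounds its width. ∎

**Proof of Theorems 3.2 and 3.7.** By Lemma 3.1, (2) and Lemma 5.2,
$$\mathbb P(|\widehat{\mathcal B}|>t\Phi)\le\delta+C_\delta/t .$$
The bound $|\widehat{\mathcal B}|\le g$ is trivial. ∎

**The designs for the lower bounds.** Split $\{1,\dots,g\}$ into a first block, whose length $G'\in(g/4,g/2]$ is a power of two, and a second block of length $G=g-G'$.

On the first block take the normalized Walsh vectors $e_1,\dots,e_{G'}$. Order them so that, for each power of two $k\le G'$, the first $k$ span the vectors constant on $k$ equal consecutive intervals. On the second block, indexed locally by $i=1,\dots,G$, take
$$\chi_0=G^{-1/2},\qquad\chi_j(i)=\sqrt{2/G}\,\cos\big(\pi j(i-\tfrac12)/G\big),\quad1\le j<G .$$
These are eigenvectors of the path Laplacian $\mathcal L$ of that block, with eigenvalues $\nu_j^2$, where $\nu_j=2\sin(\pi j/(2G))$. Extended by zero, the two families form an orthonormal basis $\mathcal E$ of $\mathbb R^g$, with entries bounded by $2/\sqrt g$.

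Let $a_j=(-1)^{\lceil j/\Delta\rceil}/\sqrt{s\Delta}$ for $j\le s\Delta$, and $a_j=0$ otherwise. Let $b=\chi_m$, with $1\le m\le G/2$ to be chosen. For large $n$, the unit vectors $a,b$ have disjoint supports, as do $Da,Db$. Also,
$$\sqrt\sigma\le\mathrm{TV}(a)\le2\sqrt\sigma,\qquad\mathrm{TV}(b)\le\sqrt G\,\nu_m+2/\sqrt g\le7m/\sqrt g.\tag{12}$$

Put $M=I+ab^\top$ and $\kappa=\lfloor n/(gp)\rfloor$. For each $e\in\mathcal E$ and each of the $p$ coordinates, give $A$ exactly $\kappa$ rows acting on that coordinate as $\kappa^{-1/2}e^\top M$. The remaining rows are zero. Then $A^\top A=M^\top M\otimes I_p$, and (A1), (A2) hold with $C_0=4\sqrt{2p}$, $m_0=1/3$, $M_0=3$.

Let the first coordinates of $\theta^0$ be $Ha$, with $H>0$, and let the others be zero. Then (S) holds. Call this model $\mathcal M(m,H)$.

Let $\widehat\vartheta\in\mathbb R^g$ collect the first coordinates of $\widehat\theta$, and put $t_e=\langle e,M(\widehat\vartheta-Ha)\rangle$. Let $\Gamma_e(t)=\sum_i\rho(\varepsilon_i-t/\sqrt\kappa)$, summed over the $\kappa$ corresponding rows. Since $(M^\top)^{-1}=I-ba^\top$, optimality gives $\ell_e\in\partial\Gamma_e(t_e)$ and $z\in[-1,1]^{g-1}$ with
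$$\sum_{e\in\mathcal E}\ell_e\,e=-\mu D^\top z+\mu\langle Da,z\rangle\,b.\tag{13}$$

**Lemma 5.3.** *Consider $\mathcal M(m,H)$. Assume only that the errors are i.i.d. and that $\rho'(\varepsilon_1)$ exists almost surely, is centered and has finite positive variance. Let $k_n\to\infty$. With probability tending to one,*
$$|\widehat{\mathcal B}|\ge c\min(g,g/\mu^2)$$
*simultaneously for all $\mu$ with $\min(g,g/\mu^2)\ge k_n$.*

**Proof.** Write $t_j,\ell_j,\Gamma_j$ for the quantities attached to $e_j$. Let $k\le G'$ be a power of two. The sum of $D^\top z$ over any interval has absolute value at most 2. Projecting (13) onto $e_1,\dots,e_k$ therefore gives
$$\sum_{j\le k}\ell_j^2\le4\mu^2k^2/G'\le16\mu^2k^2/g.\tag{14}$$

The variables $\eta_j=-\Gamma_j'(0)$ are independent normalized sums of $\kappa$ copies of $\rho'(\varepsilon_1)$. There is $\alpha>0$, independent of $\kappa$, such that $\mathbb P(\eta_j>\alpha)\ge\alpha$ and $\mathbb P(\eta_j<-\alpha)\ge\alpha$. This follows from the central limit theorem for large $\kappa$, and from centering and nondegeneracy for the finitely many other values.

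For $P\subset\{1,\dots,k\}$, call $j\le k$ a *conflict* if $j\in P$ and $\eta_j<-\alpha$, or if $j\notin P$ and $\eta_j>\alpha$. By Chernoff's bound, a fixed $P$ has at least $\alpha k/2$ conflicts, except with probability $e^{-\alpha k/8}$. For $P=\{j\le k:t_j>0\}$, convexity of $\Gamma_j$ gives $|\ell_j|>\alpha$ at every conflict.

Suppose that $|\widehat{\mathcal B}|\le c'k$. The averages of $\widehat\vartheta$ over the $k$ intervals then change at most $d=\lfloor2c'k\rfloor$ times. Moreover, $M(\widehat\vartheta-Ha)-\widehat\vartheta$ is a multiple of $a$. So $(t_j)_{j\le k}$ lies in one of at most $\binom kd$ deterministic subspaces of dimension at most $d+2$.

By Sauer's lemma, each subspace yields at most $\sum_{i\le d+2}\binom ki$ sets $P$. For $c'$ small and $k$ large, there are at most $e^{\alpha k/16}$ sets in total. Thus, outside an event of probability $e^{-\alpha k/16}$ not depending on $\mu$, either $|\widehat{\mathcal B}|>c'k$ or $\sum_{j\le k}\ell_j^2\ge\alpha^3k/2$.

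By (14), the second alternative is impossible when $k<\alpha^3g/(32\mu^2)$. Choose the largest such power of two $k\le G'$. A union bound over powers of two $k\ge ck_n$ finishes the proof. ∎

The next lemma gives the increasing term. Its smoothness step is a discrete instance of the principle that total variation regularization preserves regularity; compare Caselles, Chambolle and Novaga (2011).

**Lemma 5.4.** *Consider $\mathcal M(m,H)$ with $m=\lfloor N_*/28\rfloor$ and $H=\sqrt{ns\Delta}$. Let $\lambda\le\lambda_0$, and for the quantile loss let also $\lambda\le c_0/N_*$. There are $c,c_1>0$ such that, for large $n$ and $\varrho>0$,*
$$\|\widehat h-h^*\|\le\varrho\le c_1\sqrt\sigma\mu\quad\Longrightarrow\quad N(\lambda)\ge c\min\{g,\ N_*\sqrt\sigma\mu/\varrho\}.$$

**Proof.** Only the first coordinates of $h^*$ are nonzero, since setting the others to zero cannot increase $\bar J$. We regard $h^*$ as a vector in $\mathbb R^g$. It satisfies (13), now with
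$$t_e=\langle e,Mh^*\rangle,\qquad\ell_e=\sqrt\kappa\,\bar\rho\,'(t_e/\sqrt\kappa),\qquad z_j\in\partial|\cdot|\big((HDa+Dh^*)_j\big).$$
By Lemma 5.2, $\ell_e=c_et_e$ with $c\le c_e\le C$.

*Size of the bias.* Summing over the $s$ true changes,
$$H\langle Da,z\rangle\ge H\,\mathrm{TV}(a)-2\sum_{j\in\mathcal B^0}|(Dh^*)_j|\ge H\sqrt\sigma-4\sqrt s\,\|h^*\|\ge H\sqrt\sigma(1-C\lambda).$$
So $\langle Da,z\rangle\in[\sqrt\sigma/2,\,2\sqrt\sigma]$. By (12), $|\langle Db,z\rangle|\le\sqrt\sigma/4$. The inner product of (13) with $b$ then gives
$$T:=\langle b,h^*\rangle\asymp\sqrt\sigma\mu .$$

*Smoothness of the bias.* Let $y=\sum_jy_j\chi_j$ be the restriction of $h^*$ to the second block, so that $y_j=t_{\chi_j}$ and $y_m=T$. In local indices, let $y'_i=y(i)-y(i-1)$ for $2\le i\le G$, and set $y'_1=y'_{G+1}=0$. Let $z_1$ be the value of $z$ between the blocks, and $z_{G+1}=0$. Then $z_i\in\partial|\cdot|(y_i')$ for every $i$, and monotonicity gives
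$$\langle D^\top z,\mathcal Ly\rangle=\sum_{i=1}^G(z_i-z_{i+1})(y'_i-y'_{i+1})\ge0 .$$
The inner product of (13) with $\mathcal Ly$ now yields
$$\sum_j\nu_j^2y_j^2\le C\nu_m^2T^2.\tag{15}$$

*Approximation by steps.* Extend vectors on the second block by reflection to the cycle $\mathbb Z/2G\mathbb Z$. For an integer $1\le r\le G/m$, put $\nabla y(i)=y(i+r)-y(i)$. For $j\ge1$, the vectors $\nabla\chi_j$ are orthogonal sinusoids with norms $2\sqrt2\,|\sin(\pi jr/(2G))|\le\sqrt2\,r\nu_j$. With $\psi=\nabla b/\|\nabla b\|$, and using (15),
$$\|\psi\|_\infty\le G^{-1/2},\qquad\langle\nabla y,\psi\rangle\ge2Tmr/G,\qquad\|\nabla y\|\le CTmr/G .$$

Let $\widehat y$ be the restriction of $\widehat\vartheta$ to the second block. All its changes are false, so $\nabla\widehat y$ vanishes outside a set of at most $2rN(\lambda)$ points. Splitting $\langle\nabla y,\psi\rangle$ over this set and its complement gives
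$$\frac{2Tmr}G\le\frac{CTmr}G\sqrt{\frac{rN(\lambda)}G}+\|\nabla(y-\widehat y)\|.$$
The last term is at most $3\varrho$. Take $r=\lceil3G\varrho/(Tm)\rceil$, which is at most $G/m$ if $c_1$ is small. Then
$$N(\lambda)\ge cG/r\ge c\min(g,Tm/\varrho).\qquad∎$$

**Proof of Theorems 3.3 and 3.8.** Use the model of Lemma 5.4, in which $\|\beta^0\|_\infty=1$. For the quantile loss, suppose first that $\lambda\le c_0/N_*$, with $c_0$ the constant for this design. Fix $\delta>0$ and a large $x_0=x_0(\delta)\ge1$.

If $x\le x_0$, then $g/\mu^2\ge c_\delta\Phi\ge c_\delta N_*$. The lower bound follows from Lemma 5.3, since $s=o(N_*)$.

If $x\ge x_0$, we use Lemma 5.2. For the quantile loss, its condition $g\log n=o(n)$ holds automatically along these indices. Indeed, $\lambda_*\le c_0/N_*$ gives $n/g\ge N_*$, while (S) gives
$$\log g=\log(g/\Delta)+\log\Delta=o\big(\sqrt{g/\Delta}\big)=o(N_*).$$
So with probability at least $1-\delta$ we may take $\varrho=C_\delta\sqrt\Phi$. Since $\sqrt\sigma\mu/\sqrt\Phi\asymp x^{2/3}$, Lemma 5.4 applies when $x_0$ is large. It gives
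$$N(\lambda)\ge c_\delta\min(g,N_*x^{2/3})\ge c'_\delta\min(g,\Phi).$$

Multiplying the design and $\lambda$ by $3/c_0$, and dividing $\beta^0$ by $3/c_0$, leaves $\widehat{\mathcal B}$ unchanged. The rescaled model covers all $\lambda\le3/N_*$, which proves Theorem 3.3.

For the last assertion of Theorem 3.8, Lemma 5.3 treats all $x\le x_0$ simultaneously. With probability at least $1-\delta$, we have $\|S_{N_*}(\xi)\|^2\le C_\delta N_*$. On this event, (10) and (11) with $k=N_*$ give
$$\|\widehat h-h^*\|^2\le C_\delta\,\sigma\mu^2/x\qquad\text{for all }x\ge x_0 .$$
For $x_0$ large, Lemma 5.4 applies with $\varrho=c_1\sqrt\sigma\mu$. It gives $N(\lambda)\ge cN_*$ for all these $\lambda\le\lambda_0$. ∎

**Proof of Theorem 3.4.** Use $\mathcal M(1,H)$, and let $3/N_*\le\lambda\le\lambda_0$. With all errors set to zero, the criterion for the first coordinates is
$$J_0(\vartheta)=\sqrt\kappa\sum_{e\in\mathcal E}\rho\big(-\langle e,M(\vartheta-Ha)\rangle\big)+\mu\,\mathrm{TV}(\vartheta).$$
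We show that it has a sharp minimum at $Hb$, although the true value is $Ha$.

Write $\vartheta=Hb+t(b-a)+u$ with $u\perp b$. Then $M(\vartheta-Ha)=(H+t)b+u$. Also $\sum_e|\langle e,u\rangle|\ge\frac12\sqrt g\,\|u\|_\infty$. Relative to $Hb$, the loss therefore changes by at least
$$-\sqrt\kappa\,|t|+\tfrac12\min(\tau,1-\tau)\sqrt{\kappa g}\,\|u\|_\infty .$$

Put $\eta=3\sqrt\kappa/(\mu\sqrt\sigma)\le1$. The vector
$$z=\operatorname{sign}(Db)-\eta\operatorname{sign}(t)\operatorname{sign}(Da)$$
is a subgradient of $\|\cdot\|_1$ at $HDb$. Since $b$ is strictly decreasing on its block, $\|D^\top z\|_1\le4+2\eta s$. By (12), the penalty changes by at least
$$\big(3\sqrt\kappa-7\mu/\sqrt g\big)|t|-\big(4\mu+6\sqrt{\kappa s\Delta}\big)\|u\|_\infty .$$
Now $\mu\le\lambda_0\sqrt{2p\kappa g}$ and $s\Delta=o(g)$. For $\lambda_0$ small and $n$ large, adding the two bounds gives
$$J_0(\vartheta)-J_0(Hb)\ge|t|+\|u\|_\infty\ge\|\vartheta-Hb\|_\infty .$$

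Nonzero values in the other coordinates can only increase the noiseless criterion. Restoring the errors changes the criterion by at most $\|\varepsilon\|_1$ at every point. Hence
$$\|\widehat\vartheta-Hb\|_\infty\le2\|\varepsilon\|_1$$
for all the $\lambda$ considered.

Choose $H=H_n$ so large that, with probability tending to one, every difference of $Hb$ inside the second block exceeds $4\|\varepsilon\|_1$ in absolute value. All these $G-1\ge g/2-1$ differences are then falsely detected.

Finally, for $\lambda\le3/N_*$ we have $g/\mu^2\ge gN_*^2/(9n)$. If $N_*\ge n/g$, this is at least $N_*/9$. Since $s=o(N_*)$, Lemma 5.3 gives the second assertion. ∎

**Proof of Remark 3.6.** For $p=1$, the vector $z$ in (13) is a subgradient of $\|\cdot\|_1$ at $D\widehat\theta$. Take the inner product of (13) with $b$, and use $|\ell_b|\le\sqrt\kappa$ and (12). For $s=m=1$ this gives
$$|z_{\Delta+1}|\le\frac1{\lambda N_*}+\frac7{N_*}<1.$$
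Hence the true change $\Delta+1$ is not in $\widehat{\mathcal B}$. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Bleakley, K. and Vert, J.-P. (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.

Caselles, V., Chambolle, A. and Novaga, M. (2011). Regularity for solutions of the total variation denoising problem. *Rev. Mat. Iberoam.* 27.

Ciuperca, G. (2017). Adaptive fused LASSO in grouped quantile regression. *J. Stat. Theory Pract.* 11. arXiv:1607.05536.

Ciuperca, G., Maciak, M. and Wahl, F. (2019). Detection of similar successive groups in a model with diverging number of variable groups. arXiv:1905.08308.

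Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26.

Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.

Ghoshal, D., Goswami, S. and Chatterjee, S. (2027). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Y. and Zhu, J. (2008). $L_1$-norm quantile regression. *J. Comput. Graph. Statist.* 17.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

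Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Tibshirani, R. J. and Taylor, J. (2011). The solution path of the generalized lasso. *Ann. Statist.* 39.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, T. and Chatterjee, S. (2022). Element-wise estimation error of generalized fused lasso. arXiv:2203.04369.
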